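# Improving Upon the Whittle Index for Time-Varying Holding Costs: An Optimal Stopping Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In the time-varying holding cost problem, several classes of jobs share one server, and a class $i$ job of age $t$ pays at a non-decreasing rate $c_i(t)$. Li, Gurushankar, Harchol-Balter and Scheller-Wolf derived a Whittle index for Poisson arrivals and exponential sizes. For two classes, one with constant cost, it is the best non-decreasing index. The optimal policy remained unknown even there.

We first extend their theorem to arbitrary job size distributions, for a class served in order of arrival and under a finite-expectation condition. Arrivals may be renewal if only the oldest job is observed, and are Poisson if all jobs are observed. The index is an optimal stopping ratio. It is explicit when only the oldest job is observed, arrivals are Poisson and sizes have increasing hazard rate.

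We then construct a policy that is optimal among all non-anticipating policies, at every load below one and for any number of classes. This requires Poisson arrivals, exponential sizes with rates $\mu_i$, polynomially bounded costs, and that the ranges of the non-constant functions $\mu_ic_i$ do not overlap. Finally, at every stable pair of positive loads, there are two-class instances in which the best non-decreasing index policy costs arbitrarily many times the optimum.

## 1 Introduction

The Time-Varying Holding Cost (TVHC) problem goes back to Van Mieghem [15]. Jobs of several classes arrive at a single preemptive server, class $i$ having arrival rate $\lambda_i$ and mean size $1/\mu_i$. A job's *age* is the time since its arrival. At age $t$, a class $i$ job costs $c_i(t)$ per unit time, where $c_i$ is non-decreasing. We wish to minimize the time-average total cost. We speak of the *M/M model* when arrivals are Poisson and sizes are exponential.

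With constant costs, the $c\mu$ rule solves the M/M model [6]. With increasing costs, ranking jobs by $\mu_ic_i(t)$ is asymptotically optimal in heavy traffic [15]. Much less is known at a fixed load.

### 1.1 The Whittle index of the oldest job

Li et al. [13] represent the M/M model as a restless multi-armed bandit (R-MAB). Each class is an arm, and its state is the age of its oldest job. Their main theorem shows that the discounted arm is indexable in the sense of Whittle [16] and computes its index. As the discount vanishes, the index becomes
$$W_i(t)=\mu_i\,\mathbf E[c_i(t+X)],\qquad X\sim\mathrm{Exp}(\mu_i-\lambda_i).\tag{1}$$
They close with two open problems: treating sizes with increasing hazard rate, and finding an optimal policy.

Formula (1) leaves information unused. Suppose a class has a deadline and its oldest job is still far from it. If that job is alone, it can safely wait. If twenty jobs stand behind it, any pause also delays the twentieth, which may then be late. Formula (1) gives both situations the same priority.

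### 1.2 Prior attempts to reach optimality

The closest result is that of Gurushankar et al. [10]. They consider two M/M classes, one with constant cost, and prove that (1) is optimal among policies that rank jobs by a non-decreasing function of age within each class. We call these *non-decreasing index policies*. They ask how far this is from the true optimum.

Convex costs are also studied in [1–4]. The Whittle indices that [13] surveys from this literature either come from a problem without arrivals or charge a class for its queue length.

### 1.3 Our approach and contributions

We reduce scheduling to optimal stopping and obtain three results.

1. **The index for general sizes (Theorem 1).** Take a class served first come first served (FCFS), with any size distribution, that satisfies a finite-expectation condition. Its arm is indexable, and its Whittle index is an optimal stopping ratio. This holds for renewal arrivals when only the oldest job is seen, and for Poisson arrivals when all jobs are seen. Corollary 1 recovers the theorem of [13] and solves its first open problem.

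2. **An optimal policy (Theorem 2).** In the M/M model with polynomially bounded costs, let one class be time-varying and any number be constant. A sequence of stopping problems yields a policy that is optimal among *all* non-anticipating policies. With one constant class, it is the Whittle policy computed from all ages. Corollary 2 allows any number of time-varying classes whose ranges of $\mu_ic_i$ do not overlap.

3. **An unbounded gap (Theorem 3).** In the setting of [10], at every stable pair of positive loads, the ratio between the best non-decreasing index policy and the optimum is unbounded over instances.

Several tools are borrowed. The stopping ratio has the form of the Gittins index [9], and we describe policies by cumulative allocations as in Mandelbaum [14]. Splitting a monotone control into stopping problems is a standard device of singular control [5, 11]. Our recursion over priority levels is in the spirit of Klimov [12].

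## 2 Tutorial on Optimal Stopping

Our state processes are piecewise deterministic Markov processes [7]. Between arrivals and completions, ages grow at unit speed. We call this motion the *flow*. We use two standard facts.

**Fact 2.1 (Optimal stopping [8]).** *Let $\xi$ be such a process and $\zeta$ an almost surely finite hitting time. Let $Q_t$ be an additive reward, discounted at rate $\alpha\ge0$. Suppose $Q$ is right-continuous with left limits, has no downward jumps, and satisfies $\mathbf E\sup_{t\le\zeta}|Q_t|<\infty$. Put*
$$U(x)=\sup_{\tau\le\zeta}\mathbf E_x[Q_\tau],\qquad \theta=\inf\{t:U(\xi_t)=0\},$$
*where $\tau$ ranges over stopping times. Then $Q_t+e^{-\alpha t}U(\xi_t)$ is a supermartingale up to $\zeta$ and a martingale up to $\theta$, and $\theta$ attains the supremum.*

**Fact 2.2 (Dynkin's formula [7]).** *In the M/M model, let $f$ be absolutely continuous along the flow, and let $\mathcal G$ be the generator of the action currently in use. Suppose $f$ and $\mathcal Gf$ are polynomially bounded in the ages and the number of jobs. If the stopping time $\tau$ has all moments finite, then*
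$$\mathbf E f(\xi_\tau)=f(\xi_0)+\mathbf E\int_0^\tau\mathcal Gf(\xi_t)\,dt.$$

Identities involving generators are meant almost everywhere along each flow line.

## 3 Translation to a Discounted R-MAB

Section 3.1 states the problem and the information available to the scheduler. Section 3.2 defines the arm associated with one class.

### 3.1 The TVHC problem

#### 3.1.1 Problem setting

Classes have independent renewal arrival processes. Sizes are positive, i.i.d. within each class, independent of everything else, and unknown until completion. The loads $\rho_i=\lambda_i/\mu_i$ sum to less than one. Each $c_i$ is non-negative, non-decreasing and right-continuous. Policies may preempt, idle, randomize and use the past. The cost of a policy is
$$\limsup_{t\to\infty}\frac1t\,\mathbf E\int_0^tc_{\rm total}(u)\,du,$$
where $c_{\rm total}(u)$ is the sum of the holding costs of the jobs present at time $u$.

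#### 3.1.2 Two views of a class

A class served FCFS can be observed in two ways.

- **Head view.** The state is $x=(a,s)$, the age and attained service of the oldest job. As in [13], $a<0$ means that the class is empty and its next job arrives in $-a$ time units. Non-decreasing index policies use only this view.
- **Full view.** The state $x$ lists the ages of all jobs and the attained service $s$ of the oldest. In this view we assume Poisson arrivals.

For exponential sizes we omit $s$.

For states with the same $s$, write $x\preceq x'$ in the head view if $a\le a'$. In the full view, write $x\preceq x'$ if, for every job of $x$, the job in the same position of $x'$ exists and is at least as old. Waiting, with or without arrivals, moves a state up in this order.

We couple two ordered states by giving their $n$th jobs the same size. We also give them the same interarrival times (head view) or the same future arrivals (full view). Under equal service the two systems generate the same filtration and stay ordered.

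#### 3.1.3 FCFS within each class

The next lemma adds non-idling to the coupling of [13, Lemma 3.1].

**Lemma 3.1 (FCFS and no idling).** *In the M/M model, every policy is dominated by one that never idles while jobs are present and serves each class FCFS. A restriction to the head view is preserved.*

*Proof.* Generate class $i$ completions by a Poisson clock of rate $\mu_i$ that runs only while class $i$ is served. Given a policy $\pi$, let $\pi'$ simulate $\pi$. It serves the class that $\pi$ serves if it has a job of that class, and otherwise any non-empty class. It always takes the oldest job.

No clock of $\pi'$ falls behind the corresponding clock of $\pi$. Indeed, when $\pi'$ has emptied a class, its clock has ticked once for every arrival, and $\pi$ cannot go further. So the simulation needs only what $\pi'$ has seen. At all times $\pi'$ holds no more jobs of each class than $\pi$, and those it holds are the most recent arrivals. ∎

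### 3.2 The single-arm bandit

Fix a class served FCFS and drop its subscript. Let $b_1\le b_2\le\cdots$ be the arrival times, with $b_n\le0$ for jobs initially present. Let $\sigma_n$ be the total remaining size of the first $n$ jobs at time zero. Let $\mathcal A(t)=\max\{\sigma_n:b_n\le t\}$ be the work that has arrived by time $t$, with $\max\emptyset=0$.

- *Information.* $\mathcal F(t,z)$ is what is known at time $t$ after $z$ units of service. It records the values $\sigma_n\le z$. In the full view it also records the arrivals up to $t$. In the head view it instead records $b_1$, and $b_{n+1}$ whenever $\sigma_n\le z$. Independent randomization may be added.
- *Policies.* A policy is a cumulative service path $Z$. It is non-decreasing and 1-Lipschitz, with $Z(0)=0$, $Z\le\mathcal A$, and $\{Z(t)<z\}\in\mathcal F(t,z)$. We write $Z^0$ for the policy that serves whenever it can.
- *Cost.* The holding cost rate is $h(t,z)=\sum_nc(t-b_n)\mathbf 1\{b_n\le t,\ z<\sigma_n\}$. With discount $\alpha>0$ and compensation $\ell$ per unit of passive time,
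$$\mathrm{Cost}_\ell(Z)=\mathbf E\Big[\int_0^\infty\alpha e^{-\alpha t}h(t,Z(t))\,dt-\ell\int_0^\infty e^{-\alpha t}\,d\big(t-Z(t)\big)\Big].$$

With Poisson arrivals and the head view, the arrivals after the oldest job are unobserved and still Poisson. So for $a\ge0$ the conditional mean of $h$ is
$$c(a)+\lambda\int_0^ac(u)\,du.\tag{2}$$
For exponential sizes this is exactly the arm of [13].

## 4 Derivation of the Whittle Index

Section 4.1 defines the index and Section 4.2 proposes a formula for it. Section 4.3 splits the cost of any policy into stopping problems. Section 4.4 uses this to prove the formula.

### 4.1 Set up the Whittle Index approach

Let $\mathrm{Loss}_\delta(x,\ell)$ be the increase in optimal cost from state $x$ when we require $Z(\delta)=0$. As in the Hamilton–Jacobi–Bellman test of [13], the passive action is optimal when this loss vanishes to first order.

**Definition 4.1 (Indexability).** Let $\Pi(\ell)=\{x:\mathrm{Loss}_\delta(x,\ell)=o(\delta)\text{ as }\delta\downarrow0\}$. The arm is *indexable* if $\Pi(\ell)$ increases with $\ell$. Its *Whittle index* is $W(x,\alpha)=\inf\{\ell:x\in\Pi(\ell)\}$.

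### 4.2 A guess of the Whittle Index

For $y\ge0$, call *layer $y$* the schedule that waits for time $y$ and then serves without a break. After $z$ units of service its history is $\mathcal F(y+z,z)$, and we write $\xi^y_z$ for its state. It runs out of work at
$$\zeta_y=\inf\{z:\mathcal A(y+z)\le z\}.$$
For $z\le\zeta_y$ and $\alpha\ge0$, define
$$R_y(z)=\sum_{n:\,\sigma_n\le z}e^{-\alpha\sigma_n}c(y+\sigma_n-b_n),\qquad T(z)=\int_0^ze^{-\alpha u}du.$$
Thus each completion earns the holding cost that it removes.

**Assumption (F).** With $\alpha=0$, $\mathbf E_x[\zeta_y+R_y(\zeta_y)]<\infty$ for every state $x$ and every $y\ge0$.

Appendix A shows that (F) makes the cost of $Z^0$ finite. It also shows that (F) holds in the M/M model whenever (1) is finite.

**Definition 4.2 (Guessed index).** Over stopping times $\tau\le\zeta_0$ of layer 0, put
$$U_\ell(x)=\sup_\tau\mathbf E_x[R_0(\tau)-\ell T(\tau)],\qquad \widehat W(x,\alpha)=\sup_{\tau:\ \mathbf E_xT(\tau)>0}\frac{\mathbf E_xR_0(\tau)}{\mathbf E_xT(\tau)}.\tag{3}$$
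For an empty class, $\widehat W=-\infty$.

Clearly $U_\ell\ge0$, and $U_\ell(x)=0$ exactly when $\widehat W(x,\alpha)\le\ell$.

**Lemma 4.3 (Waiting).** *$U_\ell$ is non-decreasing for $\preceq$, and $\mathbf E_xU_\ell(\xi^y_0)\to U_\ell(x)$ as $y\downarrow0$.*

*Proof.* Couple $x\preceq x'$ as in Section 3.1.2. Each job arrives no later in the second system. So any stopping rule for $x$ is admissible for $x'$ and earns at least as much.

Let $x+y$ denote $x$ with all present ages raised by $y$. In the coupling, its arrival times lie between $b_n-y$ and $b_n$. Truncating a rule for $x+y$ at $\zeta_0$ gives
$$0\le U_\ell(x+y)-U_\ell(x)\le\mathbf E\big[R_y(\zeta_y)-R_0(\zeta_0)+|\ell|(\zeta_y-\zeta_0)\big].$$
On each path $\zeta_y=\zeta_0$ for small $y$, and $c$ is right-continuous. By (F) and dominated convergence, the right side tends to zero.

In the head view $\xi^y_0=x+y$. In the full view this fails only when a job arrives by time $y$. That event has vanishing probability, and for $y\le1$ the variable $U_\ell(\xi_0^y)$ is bounded by the integrable variable $U_\ell(\xi^1_0)$. ∎

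### 4.3 Splitting a policy into layers

For a policy $Z$, let $\tau_y=\sup\{z:Z(y+z)\ge z\}$. This is the service delivered before the total passive time exceeds $y$. Since $Z$ is 1-Lipschitz,
$$\tau_y<z\iff Z(y+z)<z.\tag{4}$$

**Lemma 4.4 (Layers).**

*(a) For any policy, $\tau_y$ is a stopping time of layer $y$, and $\tau_y\le\zeta_y$.*

*(b) Let $\theta_y\le\zeta_y$ be stopping times of the respective layers, non-decreasing in $y$. Then some policy has $\tau_y=\theta_y$ for all but countably many $y$.*

*(c) There is a finite constant $C_\ell$, independent of $Z$, such that*
$$\mathrm{Cost}_\ell(Z)=C_\ell+\int_0^\infty\alpha e^{-\alpha y}\,\mathbf E\big[R_y(\zeta_y)-R_y(\tau_y)+\ell T(\tau_y)\big]\,dy.\tag{5}$$

*Proof.* (a) By (4), $\{\tau_y<z\}\in\mathcal F(y+z,z)$, and the filtration of a layer is right-continuous. The policy $Z^0$ has $\tau_y=\zeta_y$, and every policy has $Z\le Z^0$.

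(b) Define $Z$ by $t-Z(t)=\inf\{y:y+\theta_y>t\}$. Since $y+\theta_y$ grows at least at unit speed, $Z$ is non-decreasing and 1-Lipschitz. It has $\tau_y=\theta_{y+}\le\zeta_y$, so $Z\le Z^0$ by (4). For $z\le t$, the event $\{Z(t)<z\}$ is the union of the events $\{\theta_y<t-y\}$ over rational $y\in(t-z,t]$. Each of these lies in $\mathcal F(t,t-y)\subseteq\mathcal F(t,z)$.

(c) Job $n$ is present at time $t$ under $Z$ but not under $Z^0$ exactly when $Z(t)<\sigma_n\le Z^0(t)$. With $t=y+\sigma_n$, this reads $\tau_y<\sigma_n\le\zeta_y$. Summing over $n$, the discounted holding cost of $Z$ exceeds that of $Z^0$ by
$$\int_0^\infty\alpha e^{-\alpha y}\big[R_y(\zeta_y)-R_y(\tau_y)\big]dy.$$
The compensation term equals $-\ell/\alpha+\ell\int_0^\infty\alpha e^{-\alpha t}Z(t)\,dt$. Write $Z(t)=\int_0^{Z(t)}dz$ and substitute $t=y+z$. By (4), the last integral becomes $\int_0^\infty\alpha e^{-\alpha y}T(\tau_y)\,dy$. ∎

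### 4.4 Indexability and the Whittle Index

**Theorem 1 (Indexability).** *Consider a class served FCFS, with any size distribution, that satisfies (F). Take either the head view with renewal arrivals or the full view with Poisson arrivals. For every $\alpha>0$, the arm is indexable and $W(x,\alpha)=\widehat W(x,\alpha)$. As $\alpha\downarrow0$, the index converges to $W(x):=\widehat W(x,0)$.*

*Proof.* Let $\theta_y=\inf\{z:U_\ell(\xi^y_z)=0\}$. By Fact 2.1, it maximizes $\mathbf E[R_y(\tau)-\ell T(\tau)]$ in layer $y$, and the maximum is $\mathbf EU_\ell(\xi^y_0)$.

If $y<y'$ and $z<\theta_y$, then $\xi^y_z\preceq\xi^{y'}_z$, so $U_\ell(\xi^{y'}_z)>0$ by Lemma 4.3. Hence $\theta_y$ is non-decreasing in $y$. By Lemma 4.4(b), one policy minimizes the integrand of (5) for almost every $y$. That policy is optimal.

Requiring $Z(\delta)=0$ means requiring $\tau_y=0$ for $y<\delta$. Replacing $\theta_y$ by zero for those $y$ preserves monotonicity, so the same argument solves the constrained problem. Therefore
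$$\mathrm{Loss}_\delta(x,\ell)=\int_0^\delta\alpha e^{-\alpha y}\,\mathbf E_xU_\ell(\xi^y_0)\,dy=\alpha\delta\,U_\ell(x)+o(\delta),$$
again by Lemma 4.3. Thus $\Pi(\ell)=\{x:\widehat W(x,\alpha)\le\ell\}$, which proves the first claim.

Discounting is equivalent to forced stopping at an independent exponential time, so $\widehat W(x,\alpha)\le\widehat W(x,0)$. For each fixed $\tau$, the ratio in (3) converges as $\alpha\downarrow0$. This gives the reverse inequality in the limit. ∎

We say that sizes have *increasing hazard rate* (IHR) if their survival function is log-concave. This includes exponential, Erlang and deterministic sizes.

**Corollary 1.** *Take the head view, assume (F), and let $a\ge0$.*

*(a) For exponential sizes and renewal arrivals,*
$$W(a,\alpha)=\mu\,\mathbf E[c(a+X)],\qquad X\sim\mathrm{Exp}\Big(\frac{\alpha}{1-\mathbf Ee^{-\alpha B}}\Big),$$
*where $B$ is a busy period of the class alone.*

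*(b) For IHR sizes and renewal arrivals, the undiscounted index of a job that has not yet been served is*
$$w(a):=W((a,0))=\mu\,\mathbf E[c(a+X)],$$
*where $X$ is the stationary FCFS response time of the class alone.*

*(c) For IHR sizes and Poisson arrivals, $W((a,s))$ is the unique $\ell\ge0$ satisfying*
$$\ell\,\mathbf E[S_s]=\mathbf E[c(a+S_s)]+\frac{\rho}{1-\rho}\,\mathbf E\int_0^{a+S_s}(w(u)-\ell)^+du,$$
*where $S_s$ is the remaining size given attained service $s$, and $\rho=\lambda/\mu$.*

The proof is in Appendix B. Part (a) with Poisson arrivals is the main theorem of [13]. Part (b) explains (1), since $\mathrm{Exp}(\mu-\lambda)$ is the M/M/1 response time.

## 5 Derivation of the Optimal Policy

This section concerns the M/M model without discounting. Class 0 has a polynomially bounded cost $c_0$, and classes $1,\dots,m$ have constant costs. Section 5.1 defines the policy, Section 5.2 studies its ingredients, and Section 5.3 proves it optimal. Section 5.4 adds further time-varying classes.

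### 5.1 The nested policy

Put $v_j=\mu_jc_j$, numbered so that $v_1\ge\dots\ge v_m$. Put $v_0(x)=\mu_0c_0(a)$, where $a$ is the oldest class 0 age. A state is $(x,\mathbf n)$, where $x$ is the class 0 state in either view and $n_j$ counts class $j$ jobs. The *top class* is the smallest $j\ge1$ with $n_j>0$. We write $\mathbf e_i$ for the $i$th unit vector.

The *level-$j$ queue* contains only classes $0,\dots,j-1$. It serves them with strict priority in the order $1,\dots,j-1,0$. Its state is *clear* if $n_1=\dots=n_{j-1}=0$.

Start from $g_1=v_0(x)-v_1$. For $j=1,\dots,m$, define the following in turn.

- **Value.** In the level-$j$ queue, let
$$u_j(x,\mathbf n)=\sup_\tau\mathbf E\int_0^\tau g_j\,dt,$$
over stopping times no later than the time that queue empties.

- **Shortfall.** For non-empty $x$, let
$$k_j(x)=\big(-g_j(x,\mathbf 0)-\mathcal Ju_j(x)\big)^+\,\mathbf 1\{u_j(x,\mathbf 0)=0\}.$$
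Here $\mathcal Ju_j(x)$ sums, over the jumps of the level-$j$ queue from $(x,\mathbf 0)$, the jump rate times the expected value of $u_j$ after the jump.

- **Accumulated shortfall.** Let class 0 wait while classes $1,\dots,j$ are served in priority order, until the time $\eta_j$ when they are all empty. For non-empty $x$, let
$$\psi_j(x,\mathbf n)=\mathbf E\int_0^{\eta_j}k_j(x_t)\mathbf 1\{\text{class $j$ is served}\}\,dt,\qquad d_j(x)=\sum_{i=1}^j\lambda_i\psi_j(x,\mathbf e_i).$$

- **Next reward.** If $j<m$, let
$$g_{j+1}(x,\mathbf n)=v_j-v_{j+1}-\big(k_j(x)+d_j(x)\big)\mathbf 1\{n_1=\dots=n_j=0\}.$$

Finally put
$$f_j=u_1+\dots+u_j,\qquad\Psi_j=\psi_1+\dots+\psi_j,\qquad\Omega_j=\{x:f_j(x,\mathbf 0)>0\}.$$
Then $\Omega_1\subseteq\dots\subseteq\Omega_m$, and these sets contain only non-empty states.

**Definition 5.1 (Nested policy).** If the top class is $j$, serve class 0 when $x\in\Omega_j$, and class $j$ otherwise. If there is no top class, serve class 0. Use FCFS within each class.

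**Theorem 2 (Optimality).** *Consider the M/M model with total load below one, one class with polynomially bounded non-decreasing cost, and $m$ classes with constant costs. The nested policy built on the full view minimizes the time-average cost among all non-anticipating policies. The one built on the head view minimizes it among all policies with the head view of class 0.*

Since completions occur at rate $\mu_0$, we have $u_1=U_{v_1}$ with $\alpha=0$. Hence $\Omega_1=\{x:W(x)>v_1\}$. For $m=1$, the optimal policy is therefore the Whittle policy of Theorem 1 in the full view.

### 5.2 The stopping problems

Let $D$ be the generator of the idle system, consisting of aging and all arrivals. If class $i$ is non-empty, let $L_if$ be $\mu_i$ times the expected change in $f$ when the oldest class $i$ job leaves. Serving class $i$ then has generator $D+L_i$.

**Lemma 5.2.** *For each $j$:*

*(a) $u_j$ is polynomially bounded and non-decreasing in $x$. The functions $k_j$ and $d_j$ are bounded, non-negative and non-increasing.*

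*(b) At states with top class $i<j$, $(D+L_i)u_j=-g_j$. At clear states with non-empty $x$, $(D+L_0)u_j=-g_j-k_j$. In both cases $u_j$ is absolutely continuous along the flow.*

*(c) $\Omega_j$ is upward closed, and $k_j=0$ on $\Omega_j$.*

*Proof.* (a) We use induction on $j$, starting from the fact that $g_j$ is polynomially bounded and non-decreasing in $x$. Busy periods have all moments, so $u_j$ is polynomially bounded.

Couple two level-$j$ queues with $x\preceq x'$ and the same $\mathbf n$. Until the first one empties, they serve the same classes and stay ordered. Hence $u_j$ is non-decreasing, and so is $\mathcal Ju_j$.

It follows that $k_j$ is a product of non-negative non-increasing functions. It is bounded because $g_j$ is bounded below. The function $d_j$ inherits these properties. So $g_{j+1}$ is bounded and non-decreasing in $x$.

(b) Non-clear states exist only for $j\ge2$, and there $g_j=v_{j-1}-v_j$. If this is zero, then $g_j\le0$ everywhere, so $u_j\equiv0$ and the claim is trivial. Otherwise $u_j>0$ at non-clear states. The claim then follows from the martingale property in Fact 2.1 by conditioning on the first jump.

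At a clear state with non-empty $x$, let $\phi(t)=u_j(x+t,\mathbf 0)$, and let $\Lambda$ be the total jump rate of the level-$j$ queue. Fact 2.1 gives
$$\phi(t)\ge\int_0^\delta e^{-\Lambda t'}(g_j+\mathcal Ju_j)(x+t+t')\,dt'+e^{-\Lambda\delta}\phi(t+\delta).$$
Equality holds if $\phi(t)>0$, because $\phi$ then stays positive. Together with monotonicity, the inequality makes $\phi$ locally Lipschitz. Thus
$$g_j+(D+L_0)u_j=g_j+\mathcal Ju_j+\phi'-\Lambda\phi\le0,$$
with equality where $\phi>0$. Where $\phi=0$, also $\phi'=0$ almost everywhere, so the expression equals $-k_j$.

(c) Upward closure follows from (a). Let $x\in\Omega_j$. If $u_j(x,\mathbf 0)>0$, then $k_j(x)=0$ by definition. Otherwise $x\in\Omega_{j-1}$. By induction, $k_{j-1}$ vanishes at $x$ and at every state reached from $x$ by waiting. Hence $d_{j-1}(x)=0$ and $g_j(x,\mathbf 0)\ge0$, so again $k_j(x)=0$. ∎

Summing part (b) over levels and using the definition of $g_j$, we obtain
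$$(D+L_i)(f_j-f_i)=v_j-v_i\qquad\text{if the top class is }i<j,\tag{6}$$
$$(D+L_0)f_j+v_0-v_j=-k_j+\sum_{l<j}d_l\qquad\text{if the top class is $j$ and $x$ is non-empty.}\tag{7}$$
Conditioning on the first jump in the definition of $\psi_l$ gives, for top class $i$ and non-empty $x$,
$$(D+L_i)\psi_l=\begin{cases}d_l,&l<i,\\-k_l,&l=i,\\0,&l>i.\end{cases}\tag{8}$$

### 5.3 Proof of optimality

Let $r$ be the total holding cost rate, using (2) for class 0 in the head view. In both views $-L_ir=v_i$. For class 0 in the head view, this holds because averaging (2) over an $\mathrm{Exp}(\lambda_0)$ drop in $a$ gives $\lambda_0\int_0^ac_0$.

Let $V$ be the expected cost of the nested policy until the system empties. It is polynomially bounded. Conditioning on the first jump shows that, at non-empty states, $V$ is absolutely continuous along the flow and
$$r+DV+L_IV=0,$$
where $I$ is the class that the policy serves.

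For each non-empty class $i$, define the *regret*
$$F_i=r+DV+L_iV=L_iV-L_IV.$$
Then $F_I=0$. We must show that every regret is non-negative.

**Lemma 5.3 (Exchange identity).** *Where two classes $i\ne j$ are both non-empty, $F_j-F_i$ is absolutely continuous along the flow, and*
$$D(F_j-F_i)+L_iF_j-L_jF_i+v_i-v_j=0.\tag{9}$$

*Proof.* Absolute continuity follows from $F_j-F_i=L_jV-L_iV$. Removing the oldest job of a non-empty class commutes with aging, with arrivals, and with a removal from another class. So $L_i$ commutes with $D$ and $L_j$ at these states. Applying $L_i$ to the definition of $F_j$ gives
$$L_iF_j=-v_i+DL_iV+L_iL_jV.$$
Subtract the same identity with $i$ and $j$ exchanged. ∎

**Lemma 5.4 (Formula for the regrets).** *For $j\ge1$, $F_j=f_j$ wherever $n_j>0$. Also, $F_0=\Psi_m$ wherever $x$ is non-empty.*

*Proof.* We prove two statements by induction on $j$.

- (A$_j$) $F_j=f_j$ wherever $n_j>0$.
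- (B$_j$) For non-empty $x$, $F_0=\Psi_j+\mathbf E[F_0(\text{state at time }\eta_j)]$.

In (B$_j$), the state evolves as in the definition of $\psi_j$, and classes after $j$ only accumulate. Statement (B$_0$) is trivial, with $\Psi_0=0$ and $\eta_0=0$.

*Proof of (A$_j$).* Let $e=F_j-f_j$ on the states with $n_j>0$. There are three cases.

**Case 1: the top class is $i<j$.** By (A$_i$), $F_i=f_i$. This function depends on neither $n_i$ nor $n_j$, so $L_jF_i=0$ and $L_if_i=0$. Then (9) reads $(D+L_i)(F_j-f_i)=v_j-v_i$. Comparing with (6) gives $(D+L_i)e=0$.

**Case 2: the top class is $j$ and $x\notin\Omega_j$.** The policy serves class $j$, so $F_j=0$. Also $f_j=0$. Hence $e=0$.

**Case 3: the top class is $j$ and $x\in\Omega_j$.** From any state whose class 0 part lies in $\Omega_j$, that part stays in $\Omega_j$ while class 0 waits. At time $\eta_{j-1}$ the nested policy therefore serves class 0, because the sets $\Omega_l$ increase with $l$. So $F_0$ vanishes at that time.

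By (B$_{j-1}$), it follows that $F_0=\Psi_{j-1}$ at all states with class 0 part in $\Omega_j$. Hence $(D+L_j)F_0=\sum_{l<j}d_l$ by (8). Now (9), for the pair $0,j$, gives
$$(D+L_0)F_j+v_0-v_j=\sum_{l<j}d_l.$$
Since $k_j=0$ on $\Omega_j$, comparing with (7) gives $(D+L_0)e=0$.

Run the level-$j$ queue, letting the other classes accumulate, until Case 2 first occurs. This happens no later than the time that queue empties. The flow never leaves Case 1 or Case 3, and $e$ is absolutely continuous along it in both. Fact 2.2 therefore gives $e=0$.

*Proof of (B$_j$).* Let the top class be $i\le j$, and let $x$ be non-empty. By (A$_i$) and Lemma 5.3, $F_0$ is absolutely continuous along the flow. By (9), (7) and (8),
$$(D+L_i)F_0=(D+L_0)f_i+v_0-v_i=-k_i+\sum_{l<i}d_l=(D+L_i)\Psi_j.$$
Apply Fact 2.2 to $F_0-\Psi_j$ up to time $\eta_j$, at which $\Psi_j=0$. This proves (B$_j$).

At time $\eta_m$ only class 0 is present, so $F_0=0$ there. Thus (B$_m$) gives $F_0=\Psi_m$. ∎

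*Proof of Theorem 2.* By Lemma 3.1, it suffices to consider non-idling FCFS policies. These all have the same busy periods.

By Fact 2.2, the conditional expected cost of a busy period under such a policy is $V$ at its initial state, plus the expected integral of the regrets of the actions taken. The regrets are non-negative by Lemma 5.4, and they vanish for the nested policy. That policy thus minimizes the expected cost of all busy periods begun by time $t$.

The part of this cost incurred after $t$ is bounded by a polynomial in the length and job count of the busy period in progress. Its expectation is $o(t)$, uniformly over policies. Dividing by $t$ completes the proof. ∎

### 5.4 Several time-varying classes

Call $[\mu_ic_i(0),\ \mu_ic_i(\infty)]$ the *range* of class $i$. Suppose the ranges of the non-constant classes have disjoint interiors.

Cut $[0,\infty]$ into consecutive intervals, called *bands*, each containing exactly one such range. Assign each constant class to a band containing its value. For the band $[p,p']$, form an auxiliary instance by replacing every $\mu_ic_i$ with
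$$\big(\min(\mu_ic_i,p')-p\big)^+.$$
In this instance, classes of lower bands cost nothing, and we delete them. Classes of higher bands have the constant value $p'-p$, and we list them first. Only one class is time-varying.

**Corollary 2.** *Consider the M/M model with total load below one and polynomially bounded costs. Suppose the ranges of the non-constant classes have disjoint interiors. The following policy is optimal among all non-anticipating policies: select the highest non-empty band, and follow the full-view nested policy of its auxiliary instance.*

*Proof.* The auxiliary costs add up to the original cost. So it suffices to show that the stated policy is optimal in every auxiliary instance.

In the instance for $[p,p']$ we have $v_0\le p'-p$. At each level $j$ belonging to a higher band, $g_j\le0$, and so $\Omega_j$ is empty. The nested policy therefore serves the higher bands first.

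By memorylessness, the expected cost of the higher bands is $p'-p$ times their expected remaining work. Neither this work nor the times at which it vanishes depend on their internal service order. Hence the stated policy has the same cost as the nested policy, which is optimal by Theorem 2. ∎

## 6 Comparison with Index Policies

We now measure what is lost by looking only at the oldest job. A *deadline cost* is zero before some age and a positive constant afterwards.

**Theorem 3 (Unbounded gap).** *Fix $\rho_0,\rho_1>0$ with $\rho_0+\rho_1<1$, and fix any $K$. There is a two-class M/M instance with these loads, a deadline cost for class 0 and a constant cost for class 1, with the following property. Every policy with the head view of class 0 costs more than $K$ times the optimum. In particular, this holds for every non-decreasing index policy.*

The instance has very small class 1 jobs and a distant, expensive deadline. The best head-view policy promotes class 0 when its oldest job reaches a certain age. A policy that sees the queue can promote it when the queue reaches a certain length $n$ instead. At comparable protection against the deadline, the second event is rarer by a factor exponential in $n$. Appendix C gives the proof.

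## 7 Conclusion

For a class served FCFS and satisfying (F), the Whittle index is a stopping ratio for any size distribution. In the M/M model with polynomially bounded costs and non-overlapping ranges, nested stopping problems give an optimal policy. That policy can beat every non-decreasing index policy by an arbitrarily large factor.

Several questions remain. We do not solve the problem when two time-varying classes have overlapping ranges, nor do we give closed forms for the stopping problems in the full view. For non-exponential sizes, FCFS within a class is an assumption, and we prove no performance guarantee for the Whittle policy. Theorem 3 does not cover indices that may decrease with age.

## Appendix A: Assumption (F)

Under $Z^0$, the discounted cost of job $n$ is at most $e^{-\alpha\max(b_n,0)}$ times $c$ evaluated at its response time. By (F), these values of $c$ have finite expected sum over a busy period. The busy periods start at renewal epochs, so the total discounted cost is finite.

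Now consider the M/M model, and put $\beta=\mu-\lambda$. Suppose (1) is finite, so that $\int_0^\infty c(t)e^{-\beta t}dt<\infty$. Stability gives $\mathbf E\zeta_y<\infty$.

After the initial jobs, the ages $y+\sigma_n-b_n$ form a random walk with negative drift. Its steps are a size $S$ minus an interarrival time $S'$, and
$$\mathbf Ee^{\beta(S-S')}=\frac{\mu}{\mu-\beta}\cdot\frac{\lambda}{\lambda+\beta}=1.$$
The initial terms have finite $\beta$-exponential moments, because $\beta<\mu$. By the maximal inequality, the walk reaches level $i$ with probability $O(e^{-\beta i})$. Once there, it makes $O(1)$ expected visits to $[i,i+1)$. Hence
$$\mathbf ER_y(\zeta_y)=O\Big(\sum_{i\ge0}c(i+1)e^{-\beta i}\Big)<\infty.$$

## Appendix B: Proof for Corollary 1

Assume IHR sizes, and fix $\ell\ge0$ and $\alpha\ge0$. Let $f(a)=U_\ell((a,0))$. This function is non-decreasing and vanishes for $a<0$. Let $S'$ be an interarrival time.

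**Step 1: a job once begun is finished.** From state $(a,s)$, a rule can only choose a deterministic time $t$ at which to stop if the current job is unfinished. With optimal continuation after the completion, its payoff is
$$\Gamma(t)=\mathbf E\big[e^{-\alpha S_s}\phi(S_s);\,S_s\le t\big]-\ell\,\mathbf ET(S_s\wedge t),$$
where $\phi(t)=c(a+t)+\mathbf Ef(a+t-S')$.

The derivative of $\Gamma$ has the sign of $\mathrm{hazard}(s+t)\,\phi(t)-\ell$, which is non-decreasing in $t$. A possible atom at the end of the support adds only an upward jump. So $\Gamma$ first falls and then rises, and
$$U_\ell((a,s))=\Gamma(\infty)^+.\tag{10}$$
When this value is positive, stopping before the completion is strictly worse.

**Step 2: blocks.** Start from $(a,0)$. Call a *block* the time until a completion leaves the oldest age strictly below $a$. A block is an ordinary busy period $B$ with all ages raised by $a$. Let $w_\alpha(a)$ be its expected discounted reward divided by $\mathbf ET(B)$. This is non-decreasing in $a$.

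If $f(a)>0$, then $f>0$ at the start of every job in the block. By Step 1, the optimal rule then runs whole blocks, from ages $a=a_0>a_1>\cdots$. Up to discounting, block $i$ contributes $(w_\alpha(a_i)-\ell)\,\mathbf ET(B)$. So $f(a)>0$ forces $w_\alpha(a)>\ell$.

The converse follows by running a single block. Hence $\widehat W((a,0),\alpha)=w_\alpha(a)$. For $\alpha=0$ we also obtain
$$f(a)=\mathbf E[B]\ \mathbf E\sum_{i:\,a_i\ge0}\big(w_0(a_i)-\ell\big)^+.\tag{11}$$

**Part (a).** Let $\nu(u)$ be the expected discounted number of upward passages of the oldest age through $u$ during a busy period. Ages rise at unit speed, so $\nu$ is also the discounted occupation density.

By memorylessness, each excursion above $u$ is a shifted busy period. Thus $\nu(u+u')=\nu(u)\nu(u')$, and $\nu$ is exponential. Its integral is $\mathbf ET(B)=(1-\mathbf Ee^{-\alpha B})/\alpha$. Since completions occur at rate $\mu$, the block reward is $\mu\int_0^\infty c(a+u)\nu(u)\,du$. Dividing gives (a).

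**Part (b).** Let $N_B$ be the number of jobs in a busy period. Wald's identity gives $\mathbf EB=\mathbf EN_B/\mu$. By regeneration, the expected block reward for $\alpha=0$ is $\mathbf EN_B\cdot\mathbf Ec(a+X)$. Dividing gives (b).

**Part (c).** With Poisson arrivals, idle periods are $\mathrm{Exp}(\lambda)$. After a completion at age $t$, the starting ages of successive blocks therefore form a rate-$\lambda$ Poisson process running down from $t$. Since $\lambda\mathbf EB=\rho/(1-\rho)$, equation (11) gives
$$\mathbf Ef(t-S')=\frac\rho{1-\rho}\int_0^t(w(u)-\ell)^+du.$$
Thus $\Gamma(\infty)$ is the right side of the equation in (c) minus its left side. It is continuous and strictly decreasing in $\ell$. It is non-negative at $\ell=0$ and tends to $-\infty$. By (10), its unique zero is the index. ∎

## Appendix C: Proof for Theorem 3

Put $\mu_0=1$, $c_1=1/\mu_1$, $\beta=1-\rho_0$ and $q=1-\rho_1$. Then $\rho_0<q<1$. Fix an integer $n\ge2$, and define $a$ by $e^{\beta a}=\rho_0^{-n}$. For a deadline $\Delta>a$, set
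$$c_0(t)=e^{\beta(\Delta-a)}\mathbf 1\{t\ge\Delta\}.$$
Below, $C$ denotes positive constants that depend only on the loads. We write $A$ for the oldest class 0 age and $N$ for the number of class 0 jobs.

### C.1 Lower bound in the head view

The index (1) of class 0 is $e^{\beta(\min(t,\Delta)-a)}$, and $v_1=1$. By Theorem 2, a best head-view policy gives class 0 priority exactly when $A>a$. This policy does not depend on $\Delta$.

Let $p=\mathbf P(A>a)$ in steady state. Excursions of $A$ above $a$ are shifted M/M/1 busy periods. So they begin at rate $\beta p$, and given $A>a$, the excess $A-a$ is $\mathrm{Exp}(\beta)$. The cost is therefore at least $\mathbf Ec_0(A)=p$.

Let $u=a/(q-\rho_0)$, and consider a time window of length $qu=\rho_0u+a$. The probability that $A>a$ somewhere in the window is at most $p(1+\beta qu)$.

Suppose instead that $A\le a$ throughout. Then class 1 has priority during the whole window, and every class 0 job arriving in the first $\rho_0u$ time units finishes within it. The service available to class 0 is at most the idle time in the window of a class 1 queue started empty. As $\mu_1\to\infty$, this idle time tends to $q^2u$ in probability. Hence
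$$\liminf_{\mu_1\to\infty}\ p(1+\beta qu)\ge\mathbf P(P_1>P_2),$$
where $P_1$ and $P_2$ are independent Poisson variables with means $\rho_0^2u$ and $q^2u$.

For $j=\lfloor\rho_0qu\rfloor$, Stirling's formula gives
$$\mathbf P(P_1=j+1,\,P_2=j)=e^{-(q-\rho_0)^2u}\,\frac{\rho_0^2u}{j+1}\,\mathbf P\big(\mathrm{Poisson}(\rho_0qu)=j\big)^2\ge\frac{e^{-(q-\rho_0)a}}{Cn}.$$
So for all large $\mu_1$ and every $\Delta>a$, every head-view policy costs at least
$$\frac{e^{-(q-\rho_0)a}}{Cn^2}.\tag{12}$$

### C.2 Upper bound in the full view

Fix an age $\Delta_0$. Give class 0 priority when $N\ge n$ or $A\ge\Delta_0$, and give class 1 priority otherwise. This policy does not depend on $\Delta$ either.

**Cost of class 0.** This cost is $\rho_0e^{\beta(\Delta-a)}$ times the mean excess of the response time over $\Delta$. Let $E_n$ denote a sum of $n$ unit exponentials.

An arrival that finds $N<n$ has response time at most $\Delta_0+E_n$. Since $\beta<1$, its contribution vanishes as $\Delta\to\infty$.

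For $i\ge n$, level crossing gives $\mathbf P(N=i+1)=\rho_0\mathbf P(N=i)$. So for an arrival that finds $N\ge n$, the first $N+1-n$ jobs have total size $Y\sim\mathrm{Exp}(\beta)$. These jobs are served without a pause. The response time is thus at most $\max(Y,\Delta_0)+E_n$, with $E_n$ independent of $Y$. Moreover,
$$\mathbf E(Y+E_n-\Delta)^+\le\beta^{-1}e^{-\beta\Delta}\,\mathbf Ee^{\beta E_n}=\beta^{-1}e^{-\beta(\Delta-a)}.$$
As $\Delta\to\infty$, the limiting class 0 cost is therefore at most $(\rho_0/\beta)\,\mathbf P(N\ge n)$.

**Cost of promotion.** Let $H$ be the total work and $H_1$ the class 1 work. The cost of class 1 is $\mathbf EH_1$. It remains to bound $\mathbf P(N\ge n)+\mathbf EH_1$.

Couple the policy with strict priority to class 1, whose variables we mark with bars. In each busy period, the two policies agree until class 0 is first promoted. Before that time, $N<n$ and $H_1=\bar H_1$. After it, $\mathbf 1\{N\ge n\}+H_1\le1+H$.

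Promotion by age occurs only in busy periods of length at least $\Delta_0$. Its contribution vanishes as $\Delta_0\to\infty$.

A first promotion by count occurs at a class 0 arrival that finds $\bar N=n-1$. The work is then $E_n+\bar H_1$. From work $t$, the expected integral of $1+H$ over the rest of the busy period is at most $C(1+t^2)$, uniformly in $\mu_1\ge1$. Since Poisson arrivals see time averages,
$$\limsup_{\Delta_0\to\infty}\big(\mathbf P(N\ge n)+\mathbf EH_1\big)\le\mathbf E\bar H_1+C\big(n^2\,\mathbf P(\bar N=n-1)+\mathbf E\bar H_1^2\big).$$

Now let $\mu_1\to\infty$. Both moments of $\bar H_1$ tend to zero. The Pollaczek–Khinchine formula gives
$$\mathbf Ee^{-sH}=\frac{q-\rho_0}{1-\frac{\rho_0}{1+s}-\frac{\rho_1\mu_1}{\mu_1+s}}\ \longrightarrow\ \frac{q-\rho_0}{q-\frac{\rho_0}{1+s}}.$$
Also $\mathbf Ee^{-s(H-\bar H_1)}=\mathbf E(1+s)^{-\bar N}$. So $\bar N$ converges in law to a geometric variable with ratio $\rho_0/q$.

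Choose $\mu_1$, then $\Delta_0$, then $\Delta$ sufficiently large. Then (12) holds, and the optimal cost is at most
$$Cn^2(\rho_0/q)^n.\tag{13}$$

### C.3 The ratio

Dividing (12) by (13) gives a ratio of at least $e^{\kappa n}/(Cn^4)$, where
$$\kappa=\log\frac q{\rho_0}-\frac{q-\rho_0}{1-\rho_0}\log\frac1{\rho_0}.$$
Since $\rho_0<q<1$, strict concavity of the logarithm on $[\rho_0,1]$ gives $\kappa>0$. The ratio therefore exceeds $K$ for large $n$. ∎
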